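# Does the Predictive Variance of a Linearized Deep Ensemble Exist?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep ensembles measure uncertainty by the variance of their predictions over random initializations. At finite width, this variance is commonly analyzed through linearly trained networks, whose predictions involve the inverse of a random neural tangent kernel. We ask which moments of these predictions are finite. With one hidden ReLU layer the tail has order $t^{-2}$ however wide the network is, so the mean exists and the variance diverges logarithmically. With a second hidden ReLU layer the mean is lost as well. Smoothing the activation helps shallow networks and harms deep ones. Softplus networks with at most two hidden layers have finite moments up to an order proportional to the width, but with three hidden layers they have no finite moment of any positive order. Finally, we determine the ensemble sizes at which the empirical variance stops following the infinite-width formula, for shallow ReLU networks and for softplus networks of any depth.

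## 1 Introduction

A deep ensemble predicts with the mean of independently trained networks and uses their variance to flag unfamiliar inputs [2]. Wide networks behave like their linearizations, which perform regression with the neural tangent kernel (NTK) [3, 4]. At infinite width the NTK is deterministic and the trained prediction is Gaussian.

At finite width the NTK is random. Kobayashi, Vilimelis Aceituno and von Oswald [1] separate this *kernel noise* from the *functional noise* of the initial outputs and describe the contribution of each to the variance. They also assert that the true mean and variance are undefined at every finite width, because the kernel can come arbitrarily close to singular. They therefore use the delta method and keep the ensemble size fixed. Other analyses expand these moments formally in the inverse width [5], work with them directly for random features [6], or impose a positive ridge [7].

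Nearly singular kernels do not settle the matter, since the rate at which they occur and their effect on a test input both count. Bounds on the smallest eigenvalue of the NTK [8, 9] leave a failure event uncontrolled, so they cannot be integrated. The closest result we know is due to Mourtada [10]: under a small-ball condition, a sample covariance matrix has negative moments up to an order proportional to the number of independent samples. This suggests that enough width always restores the variance, which turns out to be false. The outputs of a deep network at initialization have tails that grow heavier with depth, but all their moments are finite [11, 12].

We make three contributions:

- For ReLU networks with $L$ layers, we find the exact order of the tail. It is $t^{-2}$ for $L=2$, and $t^{-1}(\log t)^{L-2}$ for $L\ge3$ with affinely independent inputs. With dependent inputs, any prescribed moment of a deep network can be infinite.
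- For softplus networks of width $h$ and depth $L\ge3$, we prove that the tail is $\exp(-\Theta(h(\log t)^{2/(L-1)}))$. All moments are therefore lost from $L=4$ on.
- We let the ensemble size $E$ grow with the width. The infinite-width variance formula breaks down at $\log\log E\asymp h$ for shallow ReLU networks and at $\log E\asymp h^{(L-1)/(L-3)}$ for softplus networks with $L\ge4$.

## 2 Linearly trained ensembles and their tails

We use the parametrization of [1], with inputs in $\mathbb R^d$, $L-1$ hidden layers of width $h$, and a scalar output:

$$z^1=\frac{\sigma_w}{\sqrt d}W^1x+b^1,\qquad z^{l+1}=\kappa W^{l+1}\phi(z^l)+b^{l+1},\qquad f(x)=z^L,\qquad \kappa=\frac{\sigma_w}{\sqrt h}.$$

All parameters are initialized as independent standard normals. We write $a$ and $b$ for the output weights and bias. With $\tilde x=(\sigma_wx/\sqrt d,1)$, the first layer reads $z^1_j=w_j\cdot\tilde x$, where $w_j$ is standard normal in $\mathbb R^{d+1}$.

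Fix distinct training inputs $\mathcal X=(x_1,\dots,x_N)$ with $N\ge2$, targets $\mathcal Y=(y_1,\dots,y_N)$, and a test input $x\notin\mathcal X$. Let $J$ be the Jacobian of $f(\mathcal X)$ in the parameters at initialization, and let $\Theta=JJ^T$ be the NTK matrix. Given a residual $r$, gradient flow on the squared loss of the linearized model converges to the parameter displacement $\Delta=J^+r$, where $J^+$ is the pseudoinverse. With $\mathcal Q=\nabla f(x)^TJ^+$, the standard and centered models of [1] are

$$f^{\rm lin}(x)=f(x)+\mathcal Q\,(\mathcal Y-f(\mathcal X)),\qquad f^{\text{lin-c}}(x)=\mathcal Q\,\mathcal Y .$$

We write $F$ for either of them and call $\sup\{p\ge0:\mathbb E|F|^p<\infty\}$ its *tail index*. If $\mathcal Q$ is replaced by a deterministic vector, all moments are finite. The heavy tails below thus come from kernel noise. Our lower bounds use only initializations with invertible $\Theta$, so they do not depend on how singular kernels are treated.

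The positive constants $c,C,t_0$ may change from line to line. They depend on $L,\phi,\sigma_w,\mathcal X,\mathcal Y,x$, but not on $h$ or $t$. The constants $c_h,C_h$ may also depend on $h$. The ReLU lower bounds use the following condition.

**Assumption 2.1.** We have $N\ge3$, and the data can be numbered so that $y_1\ne y_2$, $\tilde x\cdot\tilde x_1\ne0$, and $v\cdot x>v\cdot x_1>\dots>v\cdot x_N$ for some $v\in\mathbb R^d$.

If the targets are distinct, this holds for almost every $x$ outside the convex hull of $\mathcal X$. If $x,x_1,\dots,x_N$ are affinely independent, every ordering is available, so classification labels are covered too.

**Table 1:** Tail index of $F$ for $h>N$ under Assumption 2.1. The entries equal to 1 are exact for affinely independent training inputs and are upper bounds otherwise.

| Activation | $L=2$ | $L=3$ | $L\ge4$ |
|---|---|---|---|
| ReLU | $2$ | $1$ | $1$ |
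| softplus | at least $ch$ | between $ch$ and $Ch$ | $0$ |
| GELU | not studied | $0$ | $0$ |
| tanh | at least $ch$ | at least $ch$ | at least $ch$ |

### 2.1 Predictive distribution of *ReLU* ensembles

**Proposition 2.2.** *Let $\phi$ be the ReLU and $L=2$. For all data, all widths and all $t>0$,*
$$\mathbb P(|F|>t)\le Ch^C\,t^{-2}.$$
*Under Assumption 2.1, $\mathbb P(|F|>t)\ge e^{-Ch}t^{-2}$ for $h\ge N$ and $t\ge t_0$.*

The ensemble mean therefore converges on every dataset. The prediction is given by a weighted pseudoinverse with one block of weights per neuron. For diagonal weights, such pseudoinverses are uniformly bounded [13]. Our blocks are not diagonal, and the proof shows that a large prediction requires two coincidences: a small output weight, and input weights close to a hyperplane.

**Proposition 2.3.** *Let $\phi$ be the ReLU and $L\ge3$. The following hold for all sufficiently large $t$, depending on $h$.*

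*(a) Under Assumption 2.1 and for $h\ge N$, $\ \mathbb P(|F|>t)\ge c_h\,t^{-1}(\log t)^{L-2}$.*

*(b) If $x_1,\dots,x_N$ are affinely independent, $\ \mathbb P(|F|>t)\le C_h\,t^{-1}(\log t)^{L-2}$.*

*(c) For every $n\ge1$ there are $4n+12$ training points and a test point in $\mathbb R^{2n+2}$ such that $\mathbb P(|F|>t)\ge c_h\,t^{-1/n}$ for every $h\ge4$.*

In case (a), $\mathbb E|F|=\infty$, so the running average of a growing ensemble is almost surely unbounded. Depth changes the answer because a neuron can reach the output along different paths for different inputs. A weak path on the training data forces a large update, and a strong path transmits that update to the test input.

### 2.2 Predictive distribution of ensembles with *smooth* activations

**Proposition 2.4.** *Let $\phi(z)=\log(1+e^z)$, $h>N$ and $\gamma=\min\{1,2/(L-1)\}$. For $t\ge t_0$,*
$$\mathbb P(|f^{\text{lin-c}}(x)|>t)\le \exp(-ch(\log t)^\gamma),$$
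*and the same bound holds for $f^{\rm lin}(x)$ when $t\ge\max\{t_0,h\}$. If $L\ge3$ and the targets are not all equal, then for $t\ge t_0$,*
$$\mathbb P(|F|>t)\ge \exp(-Ch(\log t)^\gamma).$$

The lower bound holds at every test point outside the training set. A softplus neuron with pre-activation $-T$ has value and slope close to $e^{-T}$, so fitting data through such neurons takes an update of size $e^T$. In layer $L-1$, a pre-activation of size $T$ needs weights of size only $T^{1/(L-1)}$. This last effect is the one behind the prior tails of [11]. Inverting the kernel exponentiates it.

**Proposition 2.5.** *Let $h>N$. For tanh, the upper bounds of Proposition 2.4 hold with $\gamma=1$ at every depth. If the targets are not all equal, the tail index is $0$ for SiLU with $L\ge4$ and for GELU with $L\ge3$.*

The experiments of [1] use ReLU with $L=2$ and softplus at depths up to $L=5$. For fully connected networks, the assertion that the mean and variance diverge is thus correct for softplus with $L\ge4$. It is correct only for the variance in the ReLU case, and false for wide softplus networks with $L\le3$.

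## 3 How large must an ensemble be to see the tails?

The events behind our lower bounds are exponentially rare in the width. We now quantify when they affect an actual ensemble. Let $\hat{\mathbb V}$ be the empirical variance of $f^{\rm lin}(x)$ over $E$ independent members, and let $\mathbb V_\infty$ be the variance of the Gaussian infinite-width prediction.

**Proposition 3.1.** *Let $h\to\infty$ and $E=E(h)\to\infty$. The limits of $\hat{\mathbb V}$ below are in probability.*

*(a) For softplus with $L\le3$, both $\hat{\mathbb V}$ and $\mathbb V[f^{\rm lin}(x)]$ tend to $\mathbb V_\infty$. For $L=2$, moreover, $\mathbb V[f^{\text{lin-c}}(x)]=\mathbb V^c(x)+o(1/h)$, where $\mathbb V^c$ is the kernel noise term of [1].*

*(b) For softplus with $L\ge4$ and non-constant targets, $\hat{\mathbb V}\to\mathbb V_\infty$ if $\log E\le c\,h^{(L-1)/(L-3)}$, and $\hat{\mathbb V}\to\infty$ if $\log E\ge C\,h^{(L-1)/(L-3)}$.*

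*(c) For ReLU with $L=2$ under Assumption 2.1, $\hat{\mathbb V}\to\mathbb V_\infty$ if $\log\log E\le ch$, and $\hat{\mathbb V}\to\infty$ if $\log\log E\ge Ch$.*

In cases (b) and (c), the limits of infinite width and infinite ensemble size do not commute. The proposition also extends the justification of the infinite-width formula from the fixed ensemble size of [1] to sizes far beyond any in use.

## 4 Conclusion

Whether a wide linearized ensemble has a predictive variance depends on its activation and depth. No amount of width restores the variance for ReLU networks or deep softplus networks. In those cases, finite-width variance expansions must be read as statements about typical initializations.

Our results concern linear training, scalar outputs and data that stay fixed as the width grows. We have not determined the tail index of deep ReLU networks on generic affinely dependent inputs, or their critical ensemble size. For softplus with $L=2$ and for tanh, we have only a lower bound on the index.

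## A Appendix

### A.1 Preliminaries

Throughout, $|\cdot|$ is the Euclidean norm.

**Lemma A.1.** *$\mathbb P(|f^{\rm lin}(x)|>t,\ \Theta\succ0)\ge\frac12\mathbb P(|f^{\text{lin-c}}(x)|>t,\ \Theta\succ0)$.*

*Proof.* Negating $(a,b)$ preserves the law of the parameters. It negates $f$ and all derivatives in the hidden parameters, and leaves the other derivatives unchanged. Hence it preserves $\Theta$ and $\mathcal Q$ and negates $f^{\rm lin}(x)-f^{\text{lin-c}}(x)$. For at least one of the two signs, $|f^{\rm lin}(x)|\ge|f^{\text{lin-c}}(x)|$. ∎

It therefore suffices to prove the lower bounds for $f^{\text{lin-c}}$.

**Lemma A.2.** *Let $\xi$ be standard normal in $\mathbb R^D$, and let $k\le D$, $m\ge0$ and $\epsilon_i>0$. Then*
$$\mathbb P\big(|\xi_i|\le\epsilon_i(1+|\xi|)^m\text{ for all }i\le k\big)\le C_{D,m}\,\epsilon_1\cdots\epsilon_k.$$

*Proof.* On the shell $n\le|\xi|<n+1$, the event has volume at most $2^D(n+2)^{mk+D}\prod_i\epsilon_i$, and the density is at most $e^{-n^2/2}$. Sum over $n$. ∎

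We use two further elementary facts.

First, given $n$ distinct inputs, there are $\bar w_1,\dots,\bar w_n$ such that no $\bar w_k\cdot\tilde x_i$ vanishes and the matrix $[(\bar w_k\cdot\tilde x_i)_+]$ is invertible. Indeed, ordering the inputs along a generic direction and taking nested half-spaces makes it triangular. We call these *nested weights*.

Second, let $R=1+h^{-1/2}\sum_l(\|W^l\|_{\rm op}+|b^l|)$. Then $\mathbb ER\le C$, and $R$ is $Ch^{-1/2}$-Lipschitz in the parameters. All our activations are Lipschitz. Gaussian concentration and the forward and backward recursions give, at each of the $N+1$ inputs,

$$\mathbb P(R>u)\le e^{-chu^2}\ \ (u\ge C),\qquad |\nabla f|\le CR^L,\qquad |f|\le C\sqrt h\,R^L. \tag{1}$$

Given the hidden layers, $f$ is centered Gaussian with variance at most $|\nabla_{a,b}f|^2$. So each moment of $f$ is bounded uniformly in $h$.

### A.2 Proof of Proposition 2.2

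#### A.2.1 Upper bound

Condition on the activation patterns $s_j\in\{0,1\}^N$ of all neurons on $\mathcal X$. The variables $w_j,a_j,b$ remain independent, and $a_j,b$ remain standard normal. There are finitely many patterns, so the density of each $w_j$ is at most $C$ times the Gaussian density.

Let $A_j$ be the now deterministic matrix with rows $s_{ji}\tilde x_i^T$. For a displacement $\Delta$, set
$$u_j=\kappa(a_j\Delta w_j+w_j\Delta a_j),\qquad \|\Delta\|_*=|\Delta b|+\sum_j|u_j|.$$
Then $J\Delta=\Delta b\,\mathbf 1+\sum_jA_ju_j$ and $|\nabla f(x)\cdot\Delta|\le C\|\Delta\|_*$.

For a set $I$ of neurons, let $J_I$ consist of the columns of $J$ that belong to $b$ and to $I$. Define
$$K_I=\sup_{|r|\le1}\|J_I^+r\|_*,\qquad \rho_I^2=1+\kappa^2\sum_{j\in I}(a_j^2+|w_j|^2).$$
By Cauchy–Schwarz, $\|\Delta\|_*\le\rho_I|\Delta|$ for displacements of these parameters. Each conditional moment of $\rho_I$ is bounded uniformly in $h$. We claim that for every $m\ge0$, with $C$ depending on $m$,

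$$\mathbb P(\rho_I^mK_I>t\mid s)\le Ch^Ct^{-2}. \tag{2}$$

We use induction on the number of patterns that occur exactly once in $I$. This number is at most $2^N$, so the constants stay independent of $h$.

Almost surely all $a_j\ne0$, and then the range of $J_I$ is spanned by $\mathbf 1$ and the columns of the $A_k$, $k\in I$. Choose a basis among these vectors. Only finitely many bases can arise, so $K_I\le C\max_r\|J_I^+r\|_*$, where $r$ runs over the basis. It suffices to prove (2) with $\|\Delta\|_*$ in place of $K_I$, for $\Delta=J_I^+r$ and one such $r$.

*Case 1: $r=\mathbf 1$.* The choice $\Delta b=1$ is feasible. Hence $\|\Delta\|_*\le\rho_I$, and Markov's inequality applies.

*Case 2: $r=A_k\eta$ with $|\eta|=1$, and another $k'\in I$ has the same pattern.* Fitting $r$ with $\Delta w_k$ and $\Delta w_{k'}$ shows that $|\Delta|\le\kappa^{-1}(a_k^2+a_{k'}^2)^{-1/2}$. Let $I'=I\setminus\{k,k'\}$ and $\omega=1+|(a_k,a_{k'},w_k,w_{k'})|$, so that $\rho_I\le C\rho_{I'}\omega$. The event $\rho_I^m\|\Delta\|_*>t$ forces
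$$|a_k|,\ |a_{k'}|\le C(\rho_{I'}\omega)^{m+1}/(\kappa t).$$
Apply Lemma A.2 given the neurons of $I'$, then take expectations.

*Case 3: $r=A_k\eta$ with $|\eta|=1$, and the pattern of $k$ occurs once.* Let $I'=I\setminus\{k\}$. Fitting $r$ with $\Delta w_k$ alone gives

$$\|\Delta\|_*\le\frac{\rho_I}{\kappa|a_k|}. \tag{3}$$

For a second bound, let $\hat J$ be $J_I$ without the column of $a_k$, and let $M=A_k^T(\hat J\hat J^T)^+A_k$. This matrix does not depend on $w_k$. Let $e$ be a unit top eigenvector of $M$.

Write $\alpha=\Delta a_k$ and $v=\eta-\kappa\alpha w_k$. The other coordinates of $\Delta$ form the minimum-norm solution of $\hat J\hat\Delta=A_kv$, which has squared norm $v^TMv$. Thus $\alpha$ minimizes $\alpha^2+v^TMv$, and
$$|\kappa\alpha|=\frac{\kappa^2|w_k^TM\eta|}{1+\kappa^2w_k^TMw_k}\le\Big(\frac{\eta^TM\eta}{w_k^TMw_k}\Big)^{1/2}\le\frac1{|w_k\cdot e|}.$$

The choice $\Delta w_k=v/(\kappa a_k)$ solves $\hat J\hat\Delta=A_kv$, so minimality gives $|\kappa a_k\Delta w_k|\le|v|$. Hence $|u_k|\le1+2|\kappa\alpha||w_k|\le3|w_k|/|w_k\cdot e|$. Again by minimality, the coordinates of $\Delta$ outside neuron $k$ equal $J_{I'}^+A_k(\eta-u_k)$. Therefore

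$$\|\Delta\|_*\le C(1+K_{I'})\frac{|w_k|}{|w_k\cdot e|}. \tag{4}$$

Put $\omega=1+|(a_k,w_k)|$. By (3) and (4), the event $\rho_I^m\|\Delta\|_*>t$ forces both
$$|a_k|\le\frac{C\rho_{I'}^{m+1}\omega^{m+1}}{\kappa t}\qquad\text{and}\qquad|w_k\cdot e|\le\frac{C\rho_{I'}^m(1+K_{I'})\omega^{m+1}}{t}.$$

Fix the neurons of $I'$ and dominate the law of $(a_k,w_k)$ by $C$ times the Gaussian law. The vector $e$ now depends only on $a_k$, and rotating $w_k$ as a function of $a_k$ preserves the Gaussian law. Lemma A.2 bounds the probability by $C\kappa^{-1}\rho_{I'}^{2m+1}(1+K_{I'})t^{-2}$. Integrating the induction hypothesis gives $\mathbb E[\rho_{I'}^{2m+1}K_{I'}\mid s]\le Ch^C$. This proves (2).

Finally, let $I$ contain all neurons. Then $|F|\le C\sqrt h\,(1+|b|)\rho_I^2(1+K_I)$, and $b$ is independent of $(\rho_I,K_I)$. So

$$\mathbb P(|F|>t\mid s)\le Ch^Ct^{-2}. \tag{5}$$

#### A.2.2 Lower bound

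Among the $N+1$ inputs, require neuron $j$ to be active exactly on $x_{j+1},\dots,x_N$ for $2\le j<N$, and on none for $j\ge N$. This has probability at least $e^{-Ch}$.

Suppose also that neuron 1 is active exactly on $x$ and $x_1$. Then $J$ has full row rank by triangularity. The equation at $x_2$ gives $\Delta b=y_2$, and neuron 1 enters only the equation at $x_1$. With $z=w_1\cdot\tilde x$ and $z_1=w_1\cdot\tilde x_1$, we obtain
$$f^{\text{lin-c}}(x)=y_2+(y_1-y_2)\,\frac{zz_1+a_1^2\,\tilde x\cdot\tilde x_1}{z_1^2+a_1^2|\tilde x_1|^2}.$$

By Assumption 2.1, there is $\bar w$ with $\bar w\cdot\tilde x>0=\bar w\cdot\tilde x_1>\bar w\cdot\tilde x_i$ for all $i\ge2$. Restrict $w_1$ to a small fixed ball around $\bar w$, and require $z_1\in[\epsilon,2\epsilon]$ and $|a_1|\le\epsilon$. For small $\epsilon$, this has probability at least $c\epsilon^2$ and gives $|f^{\text{lin-c}}(x)|\ge c/\epsilon$. ∎

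### A.3 Proof of Proposition 2.3

#### A.3.1 Part (a)

We build a reference network whose neurons are active on exactly the following inputs. All other neurons have zero weights and bias $-1$.

| Neuron | Layer 1 | Layers $2,\dots,L-1$ |
|---|---|---|
| $\mathsf A$ | $x,x_1,x_2$ | $x_1,x_2,x_3$ |
| $\mathsf B$ | $x_k,\dots,x_N$ (one neuron for each $k\ge4$) | $x_4,\dots,x_N$ |
| $\mathsf T$ | $x$ | $x$ |

Assumption 2.1 provides the first layer. In each later layer we choose the parameters as follows:

- $\mathsf A$ has bias $1$, weight $0$ from $\mathsf A$, and large negative weights from the $\mathsf B$ and $\mathsf T$ neurons.
- $\mathsf B$ and $\mathsf T$ have bias $-1$ and large positive weights from neurons of their own kind.
- In layer 2, $\mathsf T$ also has a small nonzero weight from $\mathsf A$.

The output has weight $0$ from $\mathsf A$ and weight $1$ from $\mathsf B$. Unspecified weights are zero.

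The activation patterns persist on a small box $U$ around this network, in which we leave the output weight $a_{\mathsf T}$ unrestricted. On $U$, let $w$ be the first-layer weights of $\mathsf A$ and put $z_i=w\cdot\tilde x_i$. Let $\epsilon_2,\dots,\epsilon_L$ be the weights along the $\mathsf A$ neurons to the output, and put $\pi=\kappa^{L-1}\epsilon_2\cdots\epsilon_L$. Then

$$f(x_i)=\beta+\pi\,\phi(z_i)\qquad(i=1,2,3), \tag{6}$$

where $\beta$ does not depend on $i$, $w$ or $\epsilon_2$.

Suppose $\pi\ne0$. Any residual can be fitted by using $b$ for $x_3$, $w$ for $x_1$ and $x_2$, and the first-layer $\mathsf B$ biases for the remaining inputs. So $J$ has full row rank, and $\Delta=J^+\mathcal Y$ satisfies $|\Delta|\le C_h/|\pi|$.

Let $\lambda=(z_2,-z_1,z_1-z_2,0,\dots,0)$ and $\nu=z_2\tilde x_1-z_1\tilde x_2$. By (6), $J^T\lambda$ equals $\pi\nu$ in the coordinates of $w$ and vanishes elsewhere. Also by (6), the vector $(w,-\epsilon_2)$ in the coordinates $(w,\epsilon_2)$ lies in $\ker J$. Since $J\Delta=\mathcal Y$ and $\Delta\perp\ker J$,
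$$\nu\cdot\Delta w=\frac{\lambda\cdot\mathcal Y}{\pi},\qquad w\cdot\Delta w=\epsilon_2\,\Delta\epsilon_2=O\Big(\frac{|\epsilon_2|}{|\pi|}\Big).$$

The vector $\Delta w$ lies in the plane spanned by $\tilde x_1$ and $\tilde x_2$. In that plane, $\nu$ and the projection of $w$ form an orthogonal basis. Therefore
$$\tilde x\cdot\Delta w=\frac1\pi\left(\frac{(\lambda\cdot\mathcal Y)(\tilde x\cdot\nu)}{|\nu|^2}+O(|\epsilon_2|)\right).$$

By Assumption 2.1, $\lambda\cdot\mathcal Y$ and $\tilde x\cdot\nu$ are nonzero linear forms in $(z_1,z_2)$. The admissible values of $(z_1,z_2)$ form an open set, so we may choose the reference network so that neither form vanishes. After shrinking $U$, we have $|\tilde x\cdot\Delta w|\ge c_h/|\pi|$.

The only parameters that affect both $f(x)$ and $f(\mathcal X)$ are $w$ and $b$. Hence
$$f^{\text{lin-c}}(x)=\Delta b+a_{\mathsf T}\,\mu\,\tilde x\cdot\Delta w,$$
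where $\mu$ is the normalized product of the weights along $\mathsf A\to\mathsf T\to\dots\to\mathsf T$, and $|\mu|\ge c_h$. Neither $\mu$ nor $\Delta$ depends on $a_{\mathsf T}$. So with conditional probability at least $\mathbb P(a_{\mathsf T}>1)$, we have $|f^{\text{lin-c}}(x)|\ge c_h/|\pi|$.

In a fixed box around $0\in\mathbb R^{L-1}$, the set $\{|\epsilon_2\cdots\epsilon_L|<u\}$ has volume of order $u\log^{L-2}(1/u)$. Take $u=c_h/t$. ∎

#### A.3.2 Part (b)

There are finitely many activation patterns on $\mathcal X$, so it suffices to treat one. Let it be given by diagonal matrices $D_i^l$. For all parameter values, define
$$\delta_i^L=1,\qquad\delta_i^l=\kappa D_i^l(W^{l+1})^T\delta_i^{l+1}.$$
When the pattern occurs, $\delta_i^l$ is the gradient of $f(x_i)$ in $b^l$.

Let the *level* $\ell(i)$ be the last hidden layer with $D_i^l=0$, or $0$ if there is none. Almost surely, $\delta_i^l\ne0$ exactly when $l>\ell(i)$. Set
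$$\Gamma_l=\max\Big\{1,\ \max_{i:\,\ell(i)<l}\frac{|\delta_i^{l+1}|}{|\delta_i^l|}\Big\},\qquad\Pi_l=\Gamma_l\cdots\Gamma_{L-1},\qquad\Pi_L=1.$$

We show that $\|J^+\|_{\rm op}\le C\Pi_1$ when the pattern occurs. Let $r$ be a unit vector in the range of $J$. Inputs of the same positive level have identical rows in $J$, and hence equal entries in $r$.

For $\ell=L-1,\dots,1$ in turn, fit the inputs of level $\ell$, if there are any, by moving $b^{\ell+1}$ parallel to their common vector $\delta_i^{\ell+1}$. This leaves inputs of higher level unchanged. For $l\ge\ell+1$ we have $|\delta_i^l|/|\delta_i^{\ell+1}|\le\Pi_{\ell+1}/\Pi_l$, so induction gives
$$|\Delta b^{\ell+1}|\le\frac{1+\sum_{l>\ell+1}|\delta_i^l||\Delta b^l|}{|\delta_i^{\ell+1}|}\le C\,\Pi_{\ell+1}.$$

By the same estimate, each input of level $0$ is fitted by a change of $z^1(x_i)$ of norm at most $C\Pi_1$. The $\tilde x_i$ are linearly independent, so a first-layer displacement of norm at most $C\Pi_1$ realizes all these changes at once. This proves the bound on $J^+$.

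With $\omega_l=1+|(W^l,b^l)|$, it follows that
$$|F|\le C_h\,\omega_1^2\prod_{l=1}^{L-1}\omega_{l+1}^2\Gamma_l .$$

Condition on the layers after $l+1$, and let $\ell(i)<l$. Using one nonzero entry of $D_i^l$, the ratio $|\delta_i^l|/|\delta_i^{l+1}|$ is at least $\kappa$ times the modulus of a unit linear functional of $W^{l+1}$. By Lemma A.2 and a union bound over $i$, the conditional tail of $\omega_{l+1}^2\Gamma_l$ is at most $C_h/t$.

The product is therefore stochastically dominated by $C_h$ times a product of $L-1$ independent variables with tail $1/t$ on $[1,\infty)$. The tail of that product is $t^{-1}\sum_{k=0}^{L-2}(\log t)^k/k!$. The factor $\omega_1^2\ge1$ is independent and integrable, so it changes only the constant. ∎

#### A.3.3 Part (c)

The construction uses the Jordan-block configurations of four subspaces [14]. Write inputs as $(g,u)\in\mathbb R^2\times\mathbb R^{2n}$. Let $g_1,\dots,g_4$ have norm $100$ and directions $(1,0),(0,1),(1,1),(-1,1)$.

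Cluster $k$ consists of $(g_k,0)$, $(g_k+(1,0),0)$, $(g_k+(0,1),0)$ and the points $(g_k,u_{kj})$ for $1\le j\le n$, where
$$u_{1j}=(e_j,0),\qquad u_{2j}=(0,e_j),\qquad u_{3j}=(e_j,e_j),\qquad u_{4j}=(e_j,e_{j-1}-e_j).$$
Here $e_1,\dots,e_n$ is the standard basis and $e_0=0$. The target is $1$ at $(g_4,u_{41})$ and $0$ elsewhere. The test input is $x=(g_1,(0,e_n))$.

In the reference network, two first-layer neurons compute $g+(200,200)$. Four second-layer neurons have pre-activations $g_k\cdot g/100-90$. Neuron $k$ is active exactly on cluster $k$, where we count $x$ in cluster 1. Each later layer has one neuron with bias $1$ and weights $1$ from the neurons used in the previous layer. All other neurons have zero weights and bias $-1$.

Near this network, write the two first-layer pre-activations as $W_gg+W_uu+\text{const}$, and put $M=W_g^{-1}W_u$. On cluster $k$,
$$f(g,u)=o_k+v_k\cdot(g+Mu).$$
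The map from the parameters to $(o,v,M)\in\mathbb R^{12+4n}$ is a submersion. Indeed, $W_u$ moves $M$ freely, and the incoming parameters of second-layer neuron $k$ move $(o_k,v_k)$ freely.

Write $v_3=\alpha v_1+\beta v_2$ and $v_4=\alpha'v_1+\beta'v_2$, and let $\chi=\alpha\beta'/(\alpha'\beta)$. At the reference network the four coefficients are nonzero, $\chi=-1$, and $\nabla\chi\ne0$.

We now solve the linearized interpolation equations for $(\Delta o,\Delta v,\Delta M)$. The first three points of each cluster force $\Delta o_k=0$ and $\Delta v_k=0$. The rest of clusters 1 and 2 force $\Delta M^Tv_1=(0,\xi)$ and $\Delta M^Tv_2=(\zeta,0)$ for some $\xi,\zeta\in\mathbb R^n$. Cluster 3 gives $\beta\zeta+\alpha\xi=0$. Cluster 4 then gives
$$\alpha'\big(\xi_{j-1}-(1+\chi)\xi_j\big)=\mathbf 1_{j=1},\qquad\xi_0=0.$$

For $\chi\ne-1$, this square system has a unique solution. So $J$ has full row rank, and
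$$f^{\text{lin-c}}(x)=\xi_n=-\frac1{\alpha'(1+\chi)^n}.$$
Since $\nabla\chi\ne0$, the nearby parameters with $0<|1+\chi|<\epsilon$ have probability at least $c_h\epsilon$ for small $\epsilon$. Take $\epsilon=c_ht^{-1/n}$. ∎

### A.4 Proof of Propositions 2.4 and 2.5

#### A.4.1 Upper bounds

We first treat softplus, for which $\phi'(z)\ge e^{-|z|}/2$. Let $S$ exceed a large constant and put $T=S^{1/\gamma}$. We show that

$$\mathbb P\big(\lambda_{\min}(\Theta)<e^{-CT}\big)\le e^{-chS}. \tag{7}$$

Given the earlier layers, the neurons of layer $l$ are i.i.d. The pre-activation of one neuron at $x_i$ is $\zeta_i+\beta$, where $\zeta$ is a centered Gaussian vector and $\beta$ is the independent bias. Define the conditional quantities
$$m_l^2=1+\max_i\operatorname{Var}\zeta_i,\qquad d_l^2=\min_{i\ne k}\operatorname{Var}(\zeta_i-\zeta_k).$$
Call the neuron *regular* if $|\beta|,|\zeta_i|\le m_l\sqrt{2S}$ and $|\zeta_i-\zeta_k|\ge d_le^{-S}$ for all $i\ne k$. It fails to be regular with probability at most $Ce^{-S}$.

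*Step 1: the inputs stay separated.* We claim that, outside an event of probability $e^{-chS}$,

$$m_l\le CS^{(l-1)/2},\qquad d_l\ge e^{-CT}\qquad(l\le L-1). \tag{8}$$

This holds for $l=1$. Suppose it holds for $l$. A chi-square bound gives $|z^l(x_i)|^2\le m_l^2hS$ for all $i$, except with probability $e^{-chS}$. Then $m_{l+1}\le Cm_l\sqrt S$.

At least half of the neurons are regular, except with probability $2^h(Ce^{-S})^{h/2}\le e^{-chS}$. A regular neuron has pre-activations of size at most $CS^{l/2}\le CT$, so its values at any two inputs differ by at least $e^{-CT}$. Hence $d_{l+1}\ge e^{-CT}$.

*Step 2: a small-ball estimate.* Condition on the layers before $L-1$ and assume (8). The column of $J$ belonging to the bias of neuron $j$ in layer $L-1$ is $\kappa v$, where $v_i=a_j\phi'(\zeta_i+\beta)$. Fix a unit vector $\lambda$, and put $q=e^\beta$ and $q_i=e^{-\zeta_i}$. Then
$$\lambda\cdot v=\frac{a_j\,q\,P(q)}{\prod_i(q+q_i)},\qquad P(q)=\sum_i\lambda_i\prod_{k\ne i}(q+q_k).$$

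Choose $i$ with $|\lambda_i|\ge N^{-1/2}$. For a regular neuron,
$$|P(-q_i)|=|\lambda_i|\prod_{k\ne i}|q_k-q_i|\ge e^{-CT}.$$
The complex roots of $P$ are independent of $q$, which has a bounded density. So, except with probability $Ce^{-S}$, the point $q$ is at distance at least $e^{-S}$ from every root. Comparing the linear factors of $P$ then gives
$$|P(q)|\ge|P(-q_i)|\,\big(1+e^S(q+q_i)\big)^{-N}\ge e^{-CT}.$$

Also $e^{-S}\le|a_j|\le\sqrt{2S}$, except with probability $Ce^{-S}$. Altogether, $|\lambda\cdot v|\ge e^{-CT}$ and $|v|\le e^{CT}$ with probability at least $1-Ce^{-S}$.

*Step 3: amplification.* Form $\lfloor h/N\rfloor$ disjoint groups of $N$ neurons. Within a group, apply Step 2 to each neuron in turn, with $\lambda$ orthogonal to the previous vectors $v$. With probability at least $1-Ce^{-S}$, the resulting square matrix has determinant at least $e^{-CT}$ in modulus and norm at most $e^{CT}$. Its smallest singular value is then at least $e^{-CT}$.

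The groups are independent, so at least half of them succeed, except with probability $e^{-chS}$. Summing their contributions to $\Theta$ proves (7).

Since $|\mathcal Q|\le|\nabla f(x)|\,\lambda_{\min}(\Theta)^{-1/2}$, equations (1) and (7) give

$$\mathbb P(|\mathcal Q|>t)\le\exp(-ch(\log t)^\gamma)\qquad(t\ge t_0). \tag{9}$$

This bounds $f^{\text{lin-c}}$. For $f^{\rm lin}$, use $|f^{\rm lin}(x)|\le C\sqrt h\,R^L(1+|\mathcal Q|)$ and $\sqrt h\le\sqrt t$.

For tanh, we have $m_l\le C$ and $\phi'(z)\ge e^{-2|z|}$, so Step 1 holds with $T=S$. In Step 2, use the column of the output weight. It has $v_i=(q-q_i)/(q+q_i)$, where now $q=e^{2\beta}$ and $q_i=e^{-2\zeta_i}$. The numerator $P$ of $\lambda\cdot v$ has degree at most $N$ and satisfies $P(-q_i)=-2q_i\lambda_i\prod_{k\ne i}(q_k-q_i)$. The rest of the proof is unchanged. ∎

#### A.4.2 Lower bounds

Softplus, SiLU $z/(1+e^{-z})$ and GELU $z\Phi(z)$, with $\Phi$ the normal distribution function, share the following properties:

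- $\phi'$ and $\phi(z)-z_+$ are bounded, and $\phi(1)\ne0$.
- For large $u$, $\phi(-u)\ne0$ and $|\phi'(-u)|\le Cu|\phi(-u)|$.
- As $u\to\infty$, both $\phi(-u)$ and $\phi(-2u)/\phi(-u)$ tend to $0$.

Put $x_0=x$ and number the data so that $y_1\ne y_N$. Let $\bar w_0,\dots,\bar w_N$ be nested weights for these $N+1$ inputs, and let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$. Split each hidden layer into classes $0,\dots,N$, each with at least $\lfloor h/(N+1)\rfloor$ neurons. Write $Z_j^l=(z_j^l(x_i))_{i=0}^N$.

Let $s$ be large and put $T=s^{L-1}$. Define $\bar Z_k\in\mathbb R^{N+1}$ to have all entries $-2T$, except that $(\bar Z_k)_k=-T$ for $1\le k<N$ and $(\bar Z_1)_0=1$. For each neuron $j$ of class $k$, require
$$|w_j-s\bar w_k|\le1,\qquad|Z_j^l-s^le_k|\le1\quad(2\le l\le L-2),$$
$$|Z_j^{L-1}-\bar Z_k|\le T^{-2},\qquad|a_j|\le e^{-s^2}.$$

*Probability of the event.* Suppose the requirements hold up to layer $l\le L-2$. Then $\phi(Z_j^l)=s^lv_k+O(1)$ for a fixed basis $v_0,\dots,v_N$. The vectors $Z_j^{l+1}$ are conditionally i.i.d. centered Gaussians with covariance
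$$\mathbf 1\mathbf 1^T+\kappa^2\sum_j\phi(Z_j^l)\phi(Z_j^l)^T,$$
whose eigenvalues lie in $[cs^{2l},Cs^{2l}]$. Each must fall into a ball of radius at least $T^{-2}$ whose center has norm at most $Cs^{l+1}$. This has probability at least $e^{-Cs^2}$, as does each requirement on $w_j$ and $a_j$.

The whole event thus has probability at least $e^{-Chs^2}$. By (1), $\mathbb P(R>s^2)\le e^{-chs^4}$, so we may also require $R\le s^2$.

*Prediction on the event.* Below, $o(1)$ is measured in Euclidean norm as $s\to\infty$, uniformly in $h$. Let $g_i=\nabla f(x_i)$, and let $\psi_i=\kappa\phi(z^{L-1}(x_i))$ be its part in the coordinates of $a$.

The gradient of $f(x_i)$ in $z^{L-1}$ has norm at most $CTe^{-s^2}|\psi_i|$. Backpropagation multiplies this by at most $CR^L$. Hence $g_i=e_b+\psi_i+o(|\psi_i|)$, where $e_b$ is the direction of the output bias.

Let $\chi_k$ be $\kappa$ times the indicator of class $k$ in the coordinates of $a$. These vectors are orthogonal and have norms in $[c,C]$. With $\varepsilon=\phi(-T)$, the listed properties of $\phi$ give
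$$g_N=e_b+o(1),\qquad\frac{g_i-g_N}{\varepsilon}=\chi_i+o(1)\quad(1\le i<N),\qquad g_0-g_N=\phi(1)\chi_1+o(1).$$

The first two relations show that $J$ has full row rank and that $\Delta=J^+\mathcal Y$ has norm at most $C/|\varepsilon|$. The last two then give
$$f^{\text{lin-c}}(x)=y_N+(g_0-g_N)\cdot\Delta=y_N+\frac{\phi(1)(y_1-y_N)+o(1)}{\varepsilon}.$$

We conclude that
$$\mathbb P\Big(|f^{\text{lin-c}}(x)|\ge\frac c{|\phi(-T)|}\Big)\ge\exp\big(-Ch\,T^{2/(L-1)}\big).$$
For softplus and SiLU, take $T=3\log t$. For GELU, take $T=2\sqrt{\log t}$, which gives the lower bound $\exp(-Ch(\log t)^{1/(L-1)})$. When the exponent of $\log t$ is below $1$, the tail decays more slowly than every power of $t$. ∎

### A.5 Proof of Proposition 3.1

Here $F=f^{\rm lin}(x)$. We use two published facts about ReLU and softplus networks of fixed depth on finitely many inputs. As $h\to\infty$, the initial outputs converge jointly in law to a centered Gaussian vector [15], and the NTK converges in probability to a deterministic kernel [16].

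The limiting kernel is invertible on $\mathcal X$, by (7) for softplus and by (10) below for ReLU. Hence $F$ converges in law to a Gaussian of variance $\mathbb V_\infty$.

#### A.5.1 Convergence

Suppose that events $\mathcal G$ satisfy $\mathbb P(\mathcal G)\to1$ and $\mathbb E[|\mathcal Q|^4\mathbf 1_{\mathcal G}]\le C$. By Hölder's inequality, $F\mathbf 1_{\mathcal G}$ is bounded in $L^3$. Its first two moments therefore converge. By the weak law of large numbers for uniformly integrable arrays, so do its first two empirical moments. It remains to show that the ensemble average of $F^2\mathbf 1_{\mathcal G^c}$ tends to $0$ in probability.

*(a)* By (9) with $\gamma=1$, we can take $\mathcal G$ to be the whole space. For $L=2$, put $\bar\Theta=\mathbb E\Theta$ and $\bar{\mathcal Q}=\mathbb E[\Theta(x,\mathcal X)]\bar\Theta^{-1}$, where $\Theta(x,\mathcal X)=\nabla f(x)^TJ^T$. Then
$$\sqrt h\,\big(f^{\text{lin-c}}(x)-\bar{\mathcal Q}\mathcal Y\big)=G\,\Theta^{-1}\mathcal Y,\qquad G=\sqrt h\,\big(\Theta(x,\mathcal X)-\bar{\mathcal Q}\Theta\big).$$
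The vector $G$ is a normalized sum of centered i.i.d. vectors and is bounded in $L^4$. By (7), $\Theta^{-1}\to\bar\Theta^{-1}$ in $L^4$. Hence $h\mathbb V[f^{\text{lin-c}}(x)]=\mathbb V[G\bar\Theta^{-1}\mathcal Y]+o(1)$, and $\mathbb V[G\bar\Theta^{-1}\mathcal Y]$ equals $h\mathbb V^c(x)$ by the definition in [1].

*(b)* Put $H=h^{1/(1-\gamma)}=h^{(L-1)/(L-3)}$ and $\mathcal G=\{|\mathcal Q|\le e^{\epsilon H}\}$. For a small constant $\epsilon$, (9) gives $\mathbb P(|\mathcal Q|>t)\le t^{-5}$ on $[t_0,e^{\epsilon H}]$. This yields the moment bound and $\mathbb P(\mathcal G^c)\le e^{-5\epsilon H}$. If $\log E\le\epsilon H$, all members lie in $\mathcal G$ with probability tending to $1$.

*(c)* Take nested weights for $\mathcal X$, and let $I_k$ be the set of neurons with the same pattern as $\bar w_k$. Let $\mathcal G$ be the event that $|I_k|\ge c_1h$ for all $k$. For small $c_1$, we have $\mathbb P(\mathcal G^c)\le Ce^{-ch}$. The matrices $A_j$ of these $N$ patterns together have range $\mathbb R^N$, so

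$$\lambda_{\min}(\Theta)\ge c\,\min_k\frac1h\sum_{j\in I_k}a_j^2. \tag{10}$$

The moment bound follows from (1) and the negative moments of the chi-square distribution.

The event $\mathcal G$ depends only on the patterns. So (5) gives $\mathbb P(|F|>t,\ \mathcal G^c)\le e^{-c_2h}t^{-2}$ for large $h$. With probability at least $1-1/E$, no member has $|F|\mathbf 1_{\mathcal G^c}>E$. Moreover,
$$\mathbb E\big[F^2\mathbf 1_{\mathcal G^c}\mathbf 1_{|F|\le E}\big]\le\mathbb P(\mathcal G^c)+2e^{-c_2h}\log E,$$
which tends to $0$ if $\log\log E\le c_2h/2$.

#### A.5.2 Divergence

Since $F$ is tight, there is a constant $B$ such that, with probability tending to $1$, at least half of the members lie in $[-B,B]$. The ensemble mean then has modulus at most $B+(2\hat{\mathbb V})^{1/2}$. It therefore suffices to show that the ensemble average of $F^2$ tends to infinity.

*(b)* If $\log E\ge CH$ with $C$ large, Proposition 2.4 gives $\mathbb P(|F|>E)\ge E^{-1/2}$. With probability tending to $1$, some member has $|F|>E$, and then the average of $F^2$ exceeds $E$.

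*(c)* By Proposition 2.2, the variable $\min\{F^2,E\}$ has mean $\mu\ge e^{-C_1h}(\log E-C_1)$. This tends to infinity if $\log\log E\ge2C_1h$. The ensemble average of this variable has variance at most $\mu$. By Chebyshev's inequality, it exceeds $\mu/2$ with probability tending to $1$. ∎
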